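# Robust Multitask Learning Meets Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of Kang and Liu's convergence theorem for accelerated dual ascent in robust multitask learning. The proof rests on one elementary fact, that a strongly convex function grows quadratically away from its minimizer, and on the usual telescoping argument for momentum. It needs no conjugate functions, subgradients, Danskin's theorem, Lipschitz estimate for the dual gradient, or duality theorem. As in the original analysis, the inner problems are solved exactly. Our bound holds for every initial line-search parameter. It gives the original constants when that parameter is at most the backtracking factor times the dual smoothness constant, a condition that the original statement leaves implicit and cannot do without. The same tools also give the iteration bound for the inner solver.

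## 1. Multi-task Learning with Non-smooth Regularizers

Multi-task learning fits several related models at once, so that each can benefit from the data of the others. Penalties express what the tasks share, such as a common set of features or slow variation in time [14]. A non-squared loss allows the tasks to have different noise levels [8]. Kang and Liu [9] combine these ideas in the problem

$$
\min_{\mathbf W\in\mathbb R^{d\times m}}\mathcal J(\mathbf W)=\sum_{i=1}^m\|\mathbf X_i\boldsymbol w_i-\boldsymbol y_i\|_2+\underbrace{\lambda\|\mathbf W\|_{2,1}+f(\mathbf W)+\rho\|\mathbf W\|_*}_{\mathcal F(\mathbf W)}, \tag{1}
$$

where $f(\mathbf W)=\frac\gamma2\|\mathbf W\|_F^2+\frac\zeta2\sum_{i<m}\|\boldsymbol w_i-\boldsymbol w_{i+1}\|_2^2$, $\gamma>0$ and $\lambda,\zeta,\rho\ge0$. Here $\mathbf X_i\in\mathbb R^{n_i\times d}$ and $\boldsymbol y_i\in\mathbb R^{n_i}$ are the data of task $i$, and $\boldsymbol w_i$ is the $i$-th column of $\mathbf W$. The norm $\|\mathbf W\|_{2,1}$ sums the Euclidean norms of the rows, and $\|\mathbf W\|_*$ sums the singular values. Their method applies FISTA [2] to the dual problem and recovers $\mathbf W$ from a smoothed subproblem. Their main result [9, Theorem 6] bounds the distance from the recovered matrix to the solution.

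The closest earlier works are the fast dual proximal gradient method of Beck and Teboulle [3] and the dual method of Gong et al. [8] for calibrated multi-task learning. Related primal bounds appear in [10, 11]. The established argument has five stages:

1. Show that the dual function is differentiable with Lipschitz gradient, through conjugate functions [3, 9], or through Danskin's theorem and a separate Lipschitz estimate [10, 11].
2. Integrate this estimate to obtain the descent lemma.
3. Invoke strong duality.
4. Apply the FISTA rate.
5. Convert the dual error into a primal distance.

The most direct treatment we know, by Necoara and Patrascu [11], proves stages 4 and 5 for conic constraints and cites results for stages 1–3. We replace stages 1–3 by two short applications of quadratic growth (Theorem 4). The first gives a two-sided bound on the dual function. The second turns that same bound into strong duality. Stages 4 and 5 are proved in full, so our proof of the main theorem cites no result.

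The contribution is this shorter route, and the individual devices have precedents. Using a two-sided bound in place of smoothness, also for max-type functions, is the viewpoint of Devolder, Glineur and Nesterov [6]. Obtaining a saddle point from a dual maximizer and its unique inner minimizer is classical [7, Chapter VI]. The analysis of a proximal step by quadratic growth and the telescoping argument are standard [2, 5, 13]. The final conversion is that of [3] and [11, Lemma 2.2], with the smoothing error added as in [9].

## 2. Smoothing and Quadratic Growth

From now on $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write the smoothing used in [9] in Nesterov's form [12].

**Definition 1 (smoothed regularizer)** *For $\mu>0$, let*

$$
h_\mu(x)=\max_{\|u\|\le1}\Big\{\langle u,x\rangle-\frac\mu2\|u\|^2\Big\}=\begin{cases}\|x\|^2/(2\mu),&\|x\|\le\mu,\\ \|x\|-\mu/2,&\|x\|>\mu.\end{cases}
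$$

*The function $\mathcal F_\mu$ is obtained from $\mathcal F$ by replacing each of the $d$ row norms in $\|\mathbf W\|_{2,1}$ by $h_\mu$.*

The first expression shows that $h_\mu$ is convex and lies between $\|x\|-\mu/2$ and $\|x\|$. Hence

$$
\mathcal F-\frac{d\lambda\mu}2\le\mathcal F_\mu\le\mathcal F. \tag{2}
$$

**Definition 2 (strong convexity)** *For $\sigma\ge0$, a function $\psi$ is $\sigma$-strongly convex if $\psi-\frac\sigma2\|\cdot\|^2$ is convex.*

Both $\mathcal F$ and $\mathcal F_\mu$ are continuous, $\gamma$-strongly convex and at least $\frac\gamma2\|\mathbf W\|^2$. Every minimization over $\mathbf W$ below therefore has a unique solution. Our basic tool is the following familiar fact.

**Theorem 3 (quadratic growth)** *If $\bar x$ minimizes a $\sigma$-strongly convex function $\psi$ over a convex set $C$, then*

$$
\psi(\bar x)+\frac\sigma2\|x-\bar x\|^2\le\psi(x)\qquad\text{for all }x\in C.
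$$

## 3. Dual Accelerated Method without Duality Theory

Stack the residuals as $r(\mathbf W)=[\mathbf X_1\boldsymbol w_1-\boldsymbol y_1;\dots;\mathbf X_m\boldsymbol w_m-\boldsymbol y_m]$, and let $B$ be the set of all $\theta=[\theta_1;\dots;\theta_m]$ with $\theta_i\in\mathbb R^{n_i}$ and $\|\theta_i\|\le1$. Put

$$
\mathcal J(\mathbf W;\theta)=\mathcal F(\mathbf W)+\langle\theta,r(\mathbf W)\rangle,\qquad \mathcal J_\mu(\mathbf W;\theta)=\mathcal F_\mu(\mathbf W)+\langle\theta,r(\mathbf W)\rangle.
$$

By the Cauchy–Schwarz inequality,

$$
\mathcal J(\mathbf W)=\max_{\theta\in B}\mathcal J(\mathbf W;\theta). \tag{3}
$$

Let $\mathcal D(\theta)=\min_{\mathbf W}\mathcal J(\mathbf W;\theta)$, with minimizer $\mathbf W(\theta)$. As a minimum of affine functions, $\mathcal D$ is concave and upper semicontinuous, so it attains its maximum on the compact set $B$. Throughout, $\theta^*$ is any such maximizer and $\mathbf W^*$ is the solution of Eq. (1). Finally, set

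$$
L_{\mathcal D}=\frac{\max_i\|\mathbf X_i\|_2^2}{\gamma},\qquad \ell_\nu(\theta)=\mathcal J(\mathbf W(\nu);\theta)=\mathcal D(\nu)+\langle r(\mathbf W(\nu)),\theta-\nu\rangle,
$$

where $\|\mathbf X_i\|_2$ is the spectral norm.

**Theorem 4** *For all $\theta$ and $\nu$,*

$$
\ell_\nu(\theta)-\frac{L_{\mathcal D}}2\|\theta-\nu\|^2\le\mathcal D(\theta)\le\ell_\nu(\theta). \tag{4}
$$

*Moreover, $\mathcal J(\mathbf W^*)\le\mathcal D(\theta^*)$.*

The last inequality is the nontrivial half of strong duality. By the definition of a derivative, Eq. (4) also gives $\nabla\mathcal D(\nu)=r(\mathbf W(\nu))$, so $\ell_\nu$ is the linearization of $\mathcal D$ at $\nu$.

The method uses the momentum parameters $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. For $k\ge1$ they satisfy

$$
t_1=1,\qquad t_k^2-t_k=t_{k-1}^2,\qquad t_k\ge\frac{k+1}2, \tag{5}
$$

the last because $t_k\ge t_{k-1}+\frac12$.

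> **Algorithm 1: The outer iteration of [9]**
>
> **Data:** $\theta^{-1}=\theta^0$, $\eta_0>0$, $\tau>1$, $\mu>0$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Set $\nu^k=\theta^{k-1}+\frac{t_{k-1}-1}{t_k}(\theta^{k-1}-\theta^{k-2})$.
> 2. Try $\eta_k=\eta_{k-1},\tau\eta_{k-1},\tau^2\eta_{k-1},\dots$, each time letting $\theta^k$ be the Euclidean projection of $\nu^k+\frac1{\eta_k}\nabla\mathcal D(\nu^k)$ onto $B$. Stop when $\mathcal D(\theta^k)\ge\ell_{\nu^k}(\theta^k)-\frac{\eta_k}2\|\theta^k-\nu^k\|^2$.
> 3. Set $\mathbf W^k=\arg\min_{\mathbf W}\mathcal J_\mu(\mathbf W;\theta^k)$.

The pseudocode in [9] writes $\theta^k$ for both the input and the output of pass $k$. We reserve it for the output, as their use of the FISTA rate does. The value of $t_0$ is immaterial in step 1, since $\theta^{-1}=\theta^0$. As in their proof, $\mathcal D$ and $\nabla\mathcal D$ are evaluated exactly and $\mathbf W^k$ is the exact minimizer of the smoothed subproblem.

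The effect of momentum is captured by the next statement, which involves no derivatives.

**Theorem 5 (after [2, 13])** *Let $\varphi$ be a real-valued convex function on a Euclidean space, and let $C$ be a convex set. Let $x^{-1}=x^0$ and $v^k=x^{k-1}+\frac{t_{k-1}-1}{t_k}(x^{k-1}-x^{k-2})$. Suppose that, for every $k\ge1$, the point $x^k\in C$ and the number $\eta_k>0$ satisfy*

$$
\varphi(x^k)+\frac{\eta_k}2\|u-x^k\|^2\le\varphi(u)+\frac{\eta_k}2\|u-v^k\|^2\qquad\text{for all }u\in C. \tag{6}
$$

*Let $x\in C$. If $(\eta_k)$ is nondecreasing and $x$ minimizes $\varphi$ on $C$, or if $(\eta_k)$ is constant, then for all $k\ge1$,*

$$
\varphi(x^k)-\varphi(x)\le\frac{2\eta_k\|x-x^0\|^2}{(k+1)^2}.
$$

We can now state the main theorem.

**Theorem 6** *Every line search in Algorithm 1 terminates, with $\eta_k\le\max\{\eta_0,\tau L_{\mathcal D}\}$, and for all $k\ge1$,*

$$
\|\mathbf W^k-\mathbf W^*\|_F^2\le\frac{4\eta_k\|\theta^*-\theta^0\|^2}{\gamma(k+1)^2}+\frac{d\lambda\mu}\gamma. \tag{7}
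$$

*In particular, if $\eta_0\le\tau L_{\mathcal D}$, then*

$$
\|\mathbf W^k-\mathbf W^*\|_F\le\sqrt{\frac{4\tau L_{\mathcal D}\|\theta^*-\theta^0\|^2}{\gamma(k+1)^2}+\frac{d\lambda\mu}\gamma}. \tag{8}
$$

Eq. (8) is the bound of [9, Theorem 6]. The condition on $\eta_0$ enters there implicitly, through the quoted backtracking rate, and it cannot simply be dropped. To see this, take $d=m=n_1=1$, $\mathbf X_1=\boldsymbol y_1=\gamma=1$, $\lambda=\rho=\frac14$, $\mu=\frac12$, $\tau=2$ and $\theta^0=0$. Then $L_{\mathcal D}=1$, $\mathbf W^*=\frac12$ and $\theta^*=-1$. Fix $k=8$. As $\eta_0\to\infty$ we have $\theta^k\to0$, and $\mathbf W^k=0$ once $|\theta^k|\le\rho$. The squared error is then $\frac14$, whereas Eq. (8) would bound it by $\frac8{81}+\frac18<\frac14$.

The proof also covers two variants. First, it uses only Eq. (3) and the compactness and convexity of $B$. It therefore applies to any $\ell_p$ loss, $1\le p\le\infty$, with $B$ the product of the dual unit balls. Second, one may run step 2 on the smoothed dual $\mathcal D_\mu(\theta)=\min_{\mathbf W}\mathcal J_\mu(\mathbf W;\theta)$, so that only smoothed subproblems are ever solved. Theorem 6 then holds with $\theta^*$ replaced by any maximizer $\theta^*_\mu$ of $\mathcal D_\mu$ on $B$, as shown at the end of Appendix D.

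We turn to the inner solver, whose analysis is not needed for Theorem 6. Fix $\theta$, and put

$$
S=\mathcal J_\mu(\cdot\,;\theta)-\rho\|\cdot\|_*,\qquad L_f=\gamma+4\zeta,\qquad L=L_f+\lambda/\mu.
$$

Write $\operatorname{SVT}(\mathbf Y,a)$ for the minimizer of $a\|\mathbf Z\|_*+\frac12\|\mathbf Z-\mathbf Y\|^2$. It is computed by replacing each singular value $\sigma$ of $\mathbf Y$ by $\max\{\sigma-a,0\}$ [4, Theorem 2.1].

> **Algorithm 2: The inner iteration of [9]**
>
> **Data:** $\theta$, $\mu>0$, $\mathbf Z^{-1}=\mathbf Z^0$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Set $\mathbf V^k=\mathbf Z^{k-1}+\frac{t_{k-1}-1}{t_k}(\mathbf Z^{k-1}-\mathbf Z^{k-2})$.
> 2. Set $\mathbf Z^k=\operatorname{SVT}\big(\mathbf V^k-\frac1L\nabla S(\mathbf V^k),\frac\rho L\big)$.

**Theorem 7** *Let $\epsilon>0$, $c=\lambda\sqrt{d/2}$ and $\Gamma\ge\|\mathbf Z^0-\mathbf W(\theta)\|^2$. Suppose that $\mu$ and $k\ge1$ satisfy*

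$$
\mu=\sqrt{\frac2d}\,\frac{\epsilon}{c+\sqrt{c^2+L_f\epsilon}},\qquad k\ge\frac{2\lambda\sqrt{d\Gamma}+\sqrt{2L_f\Gamma\epsilon}}\epsilon.
$$

*Then Algorithm 2 gives $\mathcal J(\mathbf Z^k;\theta)-\mathcal D(\theta)\le\epsilon$.*

This contains [9, Theorem 7], which is an instance of the S-FISTA bound in [1, Chapter 10]. There $\Gamma=(\|\mathbf Z^0\|+R)^2$, where $R$ bounds the norm on a nonempty sublevel set of $\mathcal J(\cdot\,;\theta)$. That set contains $\mathbf W(\theta)$, so this $\Gamma$ is admissible here. Our proof compares the iterates directly with $\mathbf W(\theta)$, which removes the need to locate the smoothed minimizer in a level set.

## 4. Conclusion

We have proved Kang and Liu's convergence bound, with exact inner solves and with its condition on the initial step made explicit, from four applications of quadratic growth and one telescoping argument. The four applications bound the dual function, close the duality gap, control one projected step, and recover the primal distance. As in [9], we do not analyze how errors from truncated inner loops propagate through the dual iterates.

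## Appendix A. Proof of Theorem 3

For $0<s<1$, minimality and strong convexity give

$$
\psi(\bar x)\le\psi\big((1-s)\bar x+sx\big)\le(1-s)\psi(\bar x)+s\psi(x)-\frac\sigma2s(1-s)\|x-\bar x\|^2.
$$

Subtract $(1-s)\psi(\bar x)$, divide by $s$, and let $s\to0$. ∎

## Appendix B. Proof of Theorem 4

The upper bound in Eq. (4) holds by the definition of $\mathcal D$. For the lower bound, let $\delta=\|\mathbf W(\theta)-\mathbf W(\nu)\|$. Since $r$ acts column by column, $\|r(\mathbf W(\theta))-r(\mathbf W(\nu))\|\le\sqrt{\gamma L_{\mathcal D}}\,\delta$. Theorem 3 for $\mathcal J(\cdot\,;\nu)$ now gives

$$
\begin{aligned}
\mathcal D(\theta)-\ell_\nu(\theta)&=\big[\mathcal J(\mathbf W(\theta);\nu)-\mathcal D(\nu)\big]+\big\langle\theta-\nu,\;r(\mathbf W(\theta))-r(\mathbf W(\nu))\big\rangle\\
&\ge\frac\gamma2\delta^2-\sqrt{\gamma L_{\mathcal D}}\,\delta\,\|\theta-\nu\|\;\ge\;-\frac{L_{\mathcal D}}2\|\theta-\nu\|^2.
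\end{aligned}
$$

Next, consider the $L_{\mathcal D}$-strongly convex function $\psi(\theta)=\frac{L_{\mathcal D}}2\|\theta-\theta^*\|^2-\ell_{\theta^*}(\theta)$. By Eq. (4), on $B$ we have $\psi\ge-\mathcal D\ge-\mathcal D(\theta^*)=\psi(\theta^*)$. So Theorem 3 applies to $\psi$ at $\theta^*$. The quadratic terms on its two sides cancel, leaving $\ell_{\theta^*}\le\mathcal D(\theta^*)$ on $B$. By Eq. (3),

$$
\mathcal J(\mathbf W^*)\le\mathcal J(\mathbf W(\theta^*))=\max_{\theta\in B}\ell_{\theta^*}(\theta)\le\mathcal D(\theta^*).\qquad∎
$$

## Appendix C. Proof of Theorem 5

Put $e_k=\varphi(x^k)-\varphi(x)$ and $z^k=x+(t_k-1)x^{k-1}-t_kx^k$, so that $z^0=x-x^0$. For $k\ge1$, take

$$
u=\Big(1-\frac1{t_k}\Big)x^{k-1}+\frac1{t_k}x.
$$

This point lies in $C$; for $k=1$ it is $x$. Substitution and convexity give

$$
t_k(u-x^k)=z^k,\qquad t_k(u-v^k)=z^{k-1},\qquad\varphi(u)-\varphi(x)\le\Big(1-\frac1{t_k}\Big)e_{k-1}.
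$$

Subtract $\varphi(x)$ from both sides of Eq. (6), multiply by $2t_k^2/\eta_k$, and use Eq. (5):

$$
\frac{2t_k^2e_k}{\eta_k}+\|z^k\|^2\le\frac{2t_{k-1}^2e_{k-1}}{\eta_k}+\|z^{k-1}\|^2.
$$

For $k=1$ the right side is $\|x-x^0\|^2$. For $k\ge2$ we may replace $\eta_k$ on the right by $\eta_{k-1}$, because either the two are equal, or $e_{k-1}\ge0$ and $\eta_{k-1}\le\eta_k$. By induction, $2t_k^2e_k/\eta_k\le\|x-x^0\|^2$. The claim follows from $t_k\ge(k+1)/2$. ∎

## Appendix D. Proof of Theorem 6

By Eq. (4), the test in step 2 can fail only when $\eta_k<L_{\mathcal D}$. Hence every line search terminates, and $\eta_k\le\max\{\eta_0,\tau L_{\mathcal D}\}$.

Completing the square shows that the projection $\theta^k$ minimizes $\psi_k(u)=\frac{\eta_k}2\|u-\nu^k\|^2-\ell_{\nu^k}(u)$ over $B$. The accepted test reads $-\mathcal D(\theta^k)\le\psi_k(\theta^k)$. Thus Theorem 3 and $\mathcal D\le\ell_{\nu^k}$ give, for all $u\in B$,

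$$
-\mathcal D(\theta^k)+\frac{\eta_k}2\|u-\theta^k\|^2\le\psi_k(u)\le-\mathcal D(u)+\frac{\eta_k}2\|u-\nu^k\|^2.
$$

This is Eq. (6) for $\varphi=-\mathcal D$ and $C=B$. Since $(\eta_k)$ is nondecreasing, Theorem 5 yields

$$
\mathcal D(\theta^*)-\mathcal D(\theta^k)\le\frac{2\eta_k\|\theta^*-\theta^0\|^2}{(k+1)^2}. \tag{9}
$$

Now apply Theorem 3 to $\mathcal J_\mu(\cdot\,;\theta^k)$, then Eqs. (2) and (3), then Theorem 4:

$$
\mathcal J_\mu(\mathbf W^k;\theta^k)+\frac\gamma2\|\mathbf W^k-\mathbf W^*\|^2\le\mathcal J_\mu(\mathbf W^*;\theta^k)\le\mathcal J(\mathbf W^*)\le\mathcal D(\theta^*). \tag{10}
$$

By Eq. (2), the first term is at least $\mathcal D(\theta^k)-d\lambda\mu/2$. Combining this with Eq. (9) and multiplying by $2/\gamma$ gives Eq. (7), and hence Eq. (8). ∎

*The variant with the smoothed dual.* The proofs of Eqs. (4) and (9) apply unchanged with $\mathcal F_\mu$ in place of $\mathcal F$. So when step 2 uses $\mathcal D_\mu$, the bound on $\eta_k$ still holds, and Eq. (9) holds for $\mathcal D_\mu$ and $\theta_\mu^*$. Eq. (10) remains valid, since it only needs $\theta^k\in B$. Its first term equals $\mathcal D_\mu(\theta^k)$, and its last term is at most $\mathcal D_\mu(\theta^*_\mu)+d\lambda\mu/2$ by Eq. (2). This gives Eq. (7) with $\theta^*_\mu$ in place of $\theta^*$.

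## Appendix E. Proof of Theorem 7

The gradient $\nabla h_\mu(x)=x/\max\{\mu,\|x\|\}$ is the projection of $x/\mu$ onto the unit ball, so it is $\frac1\mu$-Lipschitz. The function $f$ is a quadratic form with $0\le f(\mathbf W)\le\frac{L_f}2\|\mathbf W\|^2$, because $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. Hence $S$ is convex and $\nabla S$ is $L$-Lipschitz.

Let $\varphi=\mathcal J_\mu(\cdot\,;\theta)$. The iterate $\mathbf Z^k$ minimizes the $L$-strongly convex function

$$
\psi(\mathbf U)=S(\mathbf V^k)+\langle\nabla S(\mathbf V^k),\mathbf U-\mathbf V^k\rangle+\frac L2\|\mathbf U-\mathbf V^k\|^2+\rho\|\mathbf U\|_*.
$$

Integrating $\nabla S$ along a segment gives $\varphi\le\psi$, and convexity of $S$ gives $\psi\le\varphi+\frac L2\|\cdot-\mathbf V^k\|^2$. Theorem 3 therefore yields Eq. (6) on the whole space, with $\eta_k=L$ for all $k$. Theorem 5 with $x=\mathbf W(\theta)$, together with Eq. (2), gives

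$$
\mathcal J(\mathbf Z^k;\theta)-\mathcal D(\theta)\le\frac{d\lambda\mu}2+\Big(L_f+\frac\lambda\mu\Big)\frac{2\Gamma}{(k+1)^2}. \tag{11}
$$

Let $s=\epsilon/\big(c+\sqrt{c^2+L_f\epsilon}\big)$, the positive root of $L_fs^2+2cs=\epsilon$. Since $\mu=s\sqrt{2/d}$, we have $d\lambda\mu/2=cs$ and $\lambda/\mu=c/s$. The assumption on $k$ gives

$$
k\ge\frac{\sqrt{2\Gamma}\,\big(2c+\sqrt{L_f\epsilon}\big)}{\epsilon}\ge\frac{\sqrt{2\Gamma}}s.
$$

The right side of Eq. (11) is thus at most $cs+(L_f+c/s)s^2=\epsilon$. ∎
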